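# Noise Makes the Feature Selection Path Globally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the $L_1$ regularization path for the feature weights of kernel ridge regression reaches the global optimum of its non-convex objective. The dimension is fixed and the responses are noisy. For the ARD-Laplace kernel and a class of Sobolev product kernels, we give an explicit range of ridge parameters in which the objective has exactly one stationary point, with probability tending to one. This point lies on the path and identifies the relevant features. The features may be dependent and the target may contain pure interactions. The threshold is sharp: for larger ridges, and for the population objective, higher-order interactions trap the path. Sampling noise is what removes the traps. For the ARD-Gaussian kernel with a very small ridge, we prove that every stationary point is consistent and asymptotically optimal.

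## 1 Introduction

A standard way to select features in a kernel method is to give each one a weight, as in the automatic relevance determination (ARD) kernels $\exp(-\sum_j\beta_j|x_j-x_j'|^q)$, and to learn the weights together with the predictor. The resulting problem is non-convex. Statistical guarantees often concern a global optimum (Chen et al., 2017), whereas algorithms return stationary points.

Li and Sminchisescu (2010) showed that, under non-degeneracy conditions, a path of stationary points leaves $\beta=0$ as the $L_1$ budget grows. In their experiments, local search never found anything better than this path. They asked under what conditions it is globally optimal. Their sufficient condition, monotonicity of all branches, already failed in one of their examples.

Later work describes which features a stationary point contains. Ruan et al. (2021) showed that Laplace kernels recover main effects and hierarchical interactions when the irrelevant features are independent of the relevant ones. They also showed that the population objective of the Gaussian kernel has stationary points that miss nonlinear effects; see also Ruan et al. (2025). Jordan et al. (2021) found that the objective itself pushes uninformative weights to zero, which they call self-penalization. Li and Ruan (2025) constructed population objectives with several local minima. For weighted ANOVA kernels, Darges and Weidensager (2026) proved that the exact RKHS norm of a fixed function is convex in the weights. None of these results shows that a stationary point of the ridge objective is globally optimal.

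We give such a theorem. Take the Laplace kernel, $n$ samples and ridge $\lambda=n^{-\gamma}$. Let $\ell$ be the *leap* of the target: the largest number of features that must be added together to make progress. Put
$$\gamma_\ell=\max\Big\{\frac12,\ \frac{2\ell-2}{3\ell-1}\Big\}.$$

- If $\gamma_\ell<\gamma<2/3$, there is exactly one stationary point at each fixed positive budget, and it selects the right features (Theorem 1). This holds for every nonconstant target in the RKHS and every smooth positive input density.
- If $\gamma<\gamma_\ell$ and the inputs are uniform, the path fails for every target with $\ell\ge2$ that has a nonzero mean or main effect. So does the population path, for every small $\lambda$ (Theorem 2).

The sample landscape is therefore better than the population landscape. The usual method of transferring good properties from the population to the sample (Mei et al., 2018) cannot give this result.

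The mechanism can be seen at an inactive feature that is uniform and independent of everything else. Averaged over the values of that feature, the derivative of the objective in its weight is
$$\frac\lambda3\Big(\text{squared norm of the fit}-\frac{\text{mean squared residual}}{n\lambda^2}\Big).$$
The first term is self-penalization. The second dominates when $\gamma>1/2$, so the feature enters in order to fit noise. We show that every weight then stays above a definite floor. The floor tends to zero, but it is high enough to expose interactions of order $\ell$. Zhu et al. (2025) impose a floor by hand in a reweighting algorithm. Here the objective creates its own.

Sec. 2 formulates the problem and proves both sides of the threshold. Sec. 3 treats the Gaussian kernel, and Sec. 4 concludes.

## 2 The Regularization Path

The inputs $x^{(1)},\dots,x^{(n)}$ are i.i.d. with density $p$ on $[0,1]^d$. The responses are $y_i=f(x^{(i)})+\varepsilon_i$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. We fix $d$ and let $n\to\infty$. The $L^2(p)$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and a subscript $n$ marks their empirical versions. Budgets $0<D_0<D_1$ are arbitrary and fixed. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. We write $\omega$ for a factor $n^{o(1)}$ that may change from line to line.

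Throughout this section, $p$ is positive and $C^\infty$ on the closed cube. Let $W$ be the Sobolev space of integer order $s\ge1$ on $[0,1]$, and let $H=W^{\otimes d}$. The target $f\in H$ is nonconstant, and $S$ is the set of variables on which it depends.

Let $P_Ag=E[g\mid x_A]$. This operator is bounded on $H$, since it consists of integration and multiplication by smooth functions. Let $I_j$ be Lebesgue integration over $x_j$, and put $\Delta_j=1-I_j$ and $\Delta_T=\prod_{j\in T}\Delta_j$. Adapting Abbe et al. (2023) to dependent inputs, define the leap
$$\ell=\max_{A:\,P_Af\ne f}\ \min\{|B|:P_{A\cup B}f\ne P_Af\}\le |S|.$$

### 2.1 Weighted Kernel Ridge Regression

Let $K_\beta(x,x')=\prod_jk_{\beta_j}(x_j,x_j')$, with RKHS $H_\beta$, norm $\|\cdot\|_\beta$ and kernel matrix $K(\beta)$. We minimize
$$J(\beta)=\min_{g\in H_\beta}\ \|y-g\|_n^2+\lambda\|g\|_\beta^2=\lambda\,y^T(K(\beta)+n\lambda I)^{-1}y\tag{1}$$
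over $\Theta_D=\{\beta\ge0:\|\beta\|_1\le D\}$. This is the penalized form, without intercept, of the problem of Li and Sminchisescu. Write $\hat f$ for the minimizer in (1), and put $N=\|\hat f\|_\beta^2$.

A point is *stationary* if there is $\mu\ge0$ such that $\mu(D-\|\beta\|_1)=0$ and $\partial_jJ+\lambda\mu\ge0$ for all $j$, with equality when $\beta_j>0$. The *path* $\Gamma$ is the connected component of $(0,0)$ in the set of stationary pairs $(D,\beta)$ with $D\le D_1$.

The path meets every budget. Indeed, Browder (1960) proved that a continuous family of self-maps of a compact convex set, indexed by a closed interval, has a connected set of fixed points joining the two ends of the interval. We apply this to $\beta\mapsto\mathrm{Proj}_{\Theta_D}(\beta-\nabla J(\beta))$.

**Kernels.** For $t>0$, we take $k_t$ to be the reproducing kernel of $W$ with squared norm
$$q^{(t)}=t^{-1}q_{-1}+q_0+tq_1.$$
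The $q_i$ are bounded positive semidefinite forms, and we use the same symbol for a bilinear form and its quadratic form. We assume:

- **(K1)** $q_{-1}(h)\asymp\|h-\int h\|_W^2$, $q_0(1)=1$, $q_1(1)>0$, and one of $q_0,q_1$ vanishes only at $0$.
- **(K2)** $t\mapsto k_t$ is $C^2$ from $[0,\infty)$ to $C([0,1]^2)$, with $k_0=1$.
- **(K3)** For some $\rho<1$, $q_0(1,h)^2\le\rho^2q_1(1)q_{-1}(h)$ whenever $\int h=0$.

The Laplace kernel $e^{-t|z-z'|}$ has $s=1$ and
$$q_{-1}(h)=\tfrac12\int h'^2,\qquad q_0(h)=\tfrac12(h(0)^2+h(1)^2),\qquad q_1(h)=\tfrac12\int h^2.$$
For mean-zero $h$ we have $q_0(1,h)=\int(z-\frac12)h'$, so (K3) holds with $\rho^2=1/3$. Another example, for any $s$, is the ANOVA kernel $(1+t\kappa)/(1+t)$, where $\kappa$ reproduces the mean-zero functions of $W$. It has $\rho=0$.

**Exponents.** We take $\lambda=n^{-\gamma}$ with $0<\gamma<\gamma_*$, and define
$$\gamma_*=\frac{2s}{2s+1},\qquad \gamma_\ell=\max\Big\{\frac12,\ \frac{2s(\ell-1)}{(2s+1)(\ell-1)+4s-2}\Big\}<\gamma_*.$$
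The exponent $\gamma_*$ is the classical tuning for smoothness $s$. Put $a=2/(2s+1)$, and define the floor $b$ by $\lambda b^{1-a}=n^{-\gamma_*}$. Then $b\to0$ polynomially. The condition $\gamma>\gamma_\ell$ says exactly that
$$\lambda/b\to0\quad\text{and}\quad\lambda^2/b^{\ell-1}\to0\quad\text{polynomially.}\tag{2}$$

**Stationary points.** For $m\in\{-1,0,1\}^d$, let $Q_m=\bigotimes_jq_{m_j}$ and $N_m=\beta^mQ_m$. We set $N_m=0$ if $m_j\ne0=\beta_j$ for some $j$. The space $H_\beta$ consists of the functions in $H$ that depend only on active features, and $\|g\|_\beta^2=\sum_mN_m(g)$. Put
$$E_j(g)=\sum_{m_j=-1}N_m(g),\qquad E_j=E_j(\hat f),\qquad E_j^+=\sum_{m_j=1}N_m(\hat f).$$

By (K1), both $q_{-1}+q_0$ and $q_{-1}+q_1$ are equivalent to $\|\cdot\|_W^2$. Inequalities between positive forms are preserved by tensor products. Writing $\beta^T=\prod_{i\in T}\beta_i$, we therefore have, for $g\in H_\beta$, $h\in H$ and $j\in T$,
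$$\|g\|_H\lesssim\|g\|_\beta,\qquad\|\Delta_Tg\|_H^2\lesssim\beta^TE_j(g),\qquad N_m(h)\lesssim\beta^m\|h\|_H^2.\tag{3}$$
Also, $N_m(\cdot,h)=0$ if $m_j=-1$ and $h$ does not depend on $x_j$. The normal equation of (1) is
$$\langle y-\hat f,h\rangle_n=\lambda\langle\hat f,h\rangle_\beta,\qquad h\in H_\beta.\tag{4}$$

**Lemma 1** *At a stationary point, let $M=N+\mu$.*

*(a) $E_j=E_j^++\mu\beta_j\asymp\beta_jM$.*

*(b) If $T=\{i:m_i=-1\}$ and $j\in T$, then $|N_m(\hat f,h)|\lesssim(M/\beta^{T\setminus j})^{1/2}\|h\|_H$. If $T$ is empty, the bound is $M^{1/2}\|h\|_H$.*

*(c) For every $j$, active or not, and every $\phi\in W$, $|\langle y-\hat f,\phi(x_j)\rangle_n|\lesssim\lambda M^{1/2}\|\phi\|_W$.*

**Proof:** The envelope theorem gives $\beta_j\partial_jJ=\lambda(E_j^+-E_j)$, and hence the identity in (a). From $q_1\lesssim q^{(\beta_j)}$ we get $E_j^+\lesssim\beta_jN$. From $q_0\lesssim q_{-1}+q_1$ we get $\beta_jN\lesssim E_j+E_j^+\le2E_j$. This proves (a). Part (b) follows from (a), (3) and Cauchy–Schwarz.

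For (c), first take any strictly positive $\beta$, stationary or not. By (4),
$$\langle y-\hat f,\phi(x_j)\rangle_n^2\lesssim\lambda^2(N+E_j/\beta_j)\|\phi\|_W^2\le\lambda^2(CN-\partial_jJ/\lambda)\|\phi\|_W^2.$$
The first and last expressions are continuous up to the boundary by (K2). At a stationary point, $-\partial_jJ/\lambda\le\mu$. ∎

### 2.2 Proof for global optimality

We first bound the effect of the noise from above and from below. We then locate all stationary points and show that each is a strict local minimum. A connectedness argument leaves room for only one.

Let $R(h)=\langle y-\hat f,h\rangle_n-\langle f-\hat f,h\rangle$. By (4),
$$\langle\hat f-f,h\rangle+\lambda\langle\hat f,h\rangle_\beta=R(h),\qquad h\in H_\beta.\tag{5}$$

**Lemma 2** *Let $\zeta=n^{-1/2}\log n$. With probability tending to one, for all $\beta\in\Theta_{D_1}$ and all $h$ with $\|h\|_H\le n$,*
$$|R(h)|\lesssim\zeta(1+N)^{1/2}\|h\|_H,\tag{6}$$
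$$|R(h)|\le\tfrac12\|h\|^2+\omega\lambda b^{1-a}\big((1+N)\|h\|_H^2\big)^{a/2}.\tag{7}$$
*Moreover $\lambda N\lesssim1$, $J(\beta)\ge\sigma^2+\|\hat f-f\|^2-o(1)$, and $\|h\|^2\lesssim\|h\|_n^2+\lambda\|h\|_H^2$ for all $h\in H$.*

**Proof:** Fix $\theta$ slightly above $1/(2s)$, so that $\gamma\theta<1/2$. Put $[h]=\|h\|^{1-\theta}\|h\|_H^\theta$. Extend $h$ to a larger torus, using the tensor power of an extension operator that is bounded on both $L^2$ and $W$. By Hölder's inequality for Fourier coefficients, the extension has norm $\lesssim[h]$ in the mixed Sobolev space of order $\theta s$.

Since $\theta s>1/2$, that space has a bounded reproducing kernel $G$. The sample averages of $\varepsilon G_x$ and of $G_x\otimes G_x-E[G_x\otimes G_x]$ have second moment $O(1/n)$. By Markov's inequality, with probability tending to one, all $g,h\in H$ satisfy
$$|\langle\varepsilon,h\rangle_n|\le\zeta[h],\qquad|\langle g,h\rangle_n-\langle g,h\rangle|\le\zeta[g][h].$$

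We have $\zeta[h]^2\le\zeta\lambda^{-\theta}(\|h\|^2+\lambda\|h\|_H^2)$ and $\zeta\lambda^{-\theta}\to0$. This gives the last claim. Comparing with $g=0$ in (1) gives $\|\hat f\|_n^2+\lambda N\lesssim1$. Hence $\|\hat f\|\lesssim1$ and $[f-\hat f]\lesssim(1+N)^{\theta/2}$. Expanding $\|y-\hat f\|_n^2$ now gives the bound on $J$.

We also obtain $|R(h)|\lesssim\zeta(1+N)^{\theta/2}[h]$, which implies (6). By Young's inequality,
$$|R(h)|\le\tfrac12\|h\|^2+C\zeta^{2/(1+\theta)}X^{\theta/(1+\theta)},\qquad X=(1+N)\|h\|_H^2\lesssim n^3.$$
As $\theta\downarrow1/(2s)$, the two exponents tend to $2\gamma_*$ and $a/2$. Letting $\theta$ decrease sufficiently slowly with $n$ gives (7). ∎

The next lemma says that a stationary point must fit a definite amount of noise along every feature.

**Lemma 3** *Let $\gamma>1/2$. There are linear maps $\Lambda_j$ from $H$ to a Euclidean space such that, for $g\in H_\beta$,*
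$$|\Lambda_jg|\lesssim\|g\|,\qquad|\Lambda_jg|^2\le\omega(\lambda/b)\beta_jE_j(g).\tag{8}$$
*With probability tending to one, every stationary point with $M\le\sqrt{\log n}$ satisfies*
$$|\Lambda_j\hat f|^2\ge\lambda b/\omega\quad\text{for all }j.\tag{9}$$

**Proof:** Let $L=\lfloor(b/\lambda)^{1/(2s)}/\log n\rfloor$. Since $(b/\lambda)^{1/(2s)}=(n\lambda^2)^{-1/(2s-1)}$, the integer $L$ grows polynomially and satisfies
$$L\le n^{1/3},\qquad L/n\ge\lambda b/\omega,\qquad\lambda^2L^{2s}\le L/(n\log n).$$
Fix an integer $r\ge s$ with $L^{-2r}\le1/n$. Choose $\psi\in C_c^\infty(0,1)$ of unit $L^2$ norm, orthogonal to the polynomials of degree below $r$. The functions $\phi_l=\sqrt L\,\psi(Lx_j-l)$, $0\le l<L$, have disjoint supports. Set $\Lambda_jg=(\langle\Delta_jg,\phi_l\rangle)_l$.

These entries equal $\int\phi_l\bar g$, where $\bar g(x_j)$ is the integral of $p\Delta_jg$ over the other variables. Bessel's inequality gives the first bound in (8). Subtracting from $\bar g$ its Taylor polynomial of degree $s-1$ on each support gives $|\Lambda_jg|\lesssim L^{-s}\|\Delta_jg\|_H$. With (3), this gives the second.

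Define $\Psi g=(\langle g,\phi_l\rangle_n-\langle g,\phi_l\rangle)_l$ on $H$. Since $H$ has a bounded kernel, $E\|\Psi\|_{HS}^2\lesssim L/n$. So $\|\Psi\|_{HS}^2\le L\log n/n$ with probability tending to one. Let $\Pi$ project away from the top $\lfloor L/2\rfloor$ left singular vectors of $\Psi$. It depends only on the inputs, and $\|\Pi\Psi\|^2\lesssim\log n/n$. Now decompose
$$(\langle y,\phi_l\rangle_n)_l=(\langle y-\hat f,\phi_l\rangle_n)_l+\Psi\hat f+(\langle I_j\hat f,\phi_l\rangle)_l+\Lambda_j\hat f.\tag{10}$$

By Chebyshev's inequality and $L^2/n\to0$, all $\|\phi_l\|_n$ are bounded below with probability tending to one. Given such inputs, the left side of (10) is Gaussian with covariance at least $(c/n)I$. Shifting a centered Gaussian cannot increase the mass of a centered ball (Anderson, 1955). Thus the image of the left side under $\Pi$ has squared norm $\gtrsim L/n$, with probability tending to one.

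After applying $\Pi$, the first three terms on the right have squared norms $O(\lambda^2ML^{2s})$, $O(M\log n/n)$ and $O(L^{-2r})$. The first bound is Lemma 1(c). The third uses the vanishing moments of $\psi$ and the smoothness of $p$. All three are $o(L/n)$, which proves (9). ∎

In Lemmas 4–6 we assume $\gamma>\gamma_\ell$. We consider any sequence of samples from the events of Lemmas 2 and 3, with $n\to\infty$, together with budgets $D\in[D_0,D_1]$ and stationary points $\beta$. We assume that $D$ and $\beta$ converge. Constants may depend on this sequence.

Let $A$ be the support of $\lim\beta$. Put $Z=A^c$ and $\tau=\max_{j\in Z}\beta_j\to0$, with $\tau=0$ if $Z$ is empty. Call $m$ *outer* if $m_j=-1$ for some $j\in Z$, and *inner* otherwise. For inner $m$, the coefficient $\beta^m$ stays bounded.

**Lemma 4** *We have $A=S$, $M\asymp1$ and $\min_j\beta_j\ge b/\omega$. Moreover $\|\hat f-f\|_\beta\to0$ and $\|\hat f-f\|^2=o(\lambda)$.*

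**Proof:** *The norm is bounded.* If $\mu>0$, summing Lemma 1(a) gives $\mu D_0\le dN$. Hence $M\lesssim N$, and the outer terms of $N$ sum to $O(\tau N)$. Let $w=\hat f-P_A\hat f$. Since $1-P_A$ annihilates functions of $x_A$,
$$\|w\|_H\lesssim\sum_{j\in Z}\|\Delta_j\hat f\|_H\lesssim\tau\sqrt N.\tag{11}$$
Take $h=P_A(\hat f-f)=\hat f-w-P_Af$ in (5). Then $\langle\hat f-f,h\rangle=\|h\|^2$, and only inner terms contribute to $\langle\hat f,h\rangle_\beta$. So (7) gives
$$N-C\tau N-C\sqrt N\le\omega b^{1-a}(1+N)^a.$$
Since $a<1$, it follows that $M\lesssim1$.

*Every weight is above the floor.* By (8), (9) and Lemma 1(a), $\lambda b\le\omega(\lambda/b)\beta_j^2$. Thus $\beta_j\ge b/\omega$, and $H_\beta=H$.

*No relevant feature is missing.* Suppose $P_Af\ne f$. There is $B\subseteq Z$ with $|B|\le\ell$ and $h=P_{A\cup B}f-P_Af\ne0$. By (11),
$$\langle f-\hat f,h\rangle=\|h\|^2-\langle w,h\rangle\to\|h\|^2>0.$$
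Only terms with $\{i:m_i=-1\}\subseteq A\cup B$ contribute to $\langle\hat f,h\rangle_\beta$. Apply Lemma 1(b) to them, choosing $j\in B$ whenever possible. By (2),
$$\lambda|\langle\hat f,h\rangle_\beta|\le\omega\lambda b^{-(\ell-1)/2}\to0.$$
This contradicts (5) and (6). Hence $S\subseteq A$.

*The fit converges.* Take $h=\hat f-f$, which is bounded in $H$. By (5) and (7),
$$\tfrac12\|h\|^2+\lambda\|h\|_\beta^2\le\lambda|\langle f,h\rangle_\beta|+o(\lambda).$$
Only inner terms occur in $\langle f,h\rangle_\beta$, so it is bounded and $\|h\|\to0$. Then $h\to0$ weakly in $H$, so in fact $\langle f,h\rangle_\beta\to0$. This gives both convergence claims, and $M\gtrsim1$. Finally, for $j\notin S$ we have $\beta_j\asymp E_j=E_j(h)\to0$. Hence $A=S$. ∎

The $L^2$-continuous functionals are dense in the dual of $H$. Approximating $Q_m(f,\cdot)$ by them and using $\hat f\to f$ in $H$, we obtain, uniformly in $h$,
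$$|N_m(\hat f,h)|\le o(1)\big(\|h\|_H+\|h\|\log n\big)\quad\text{for inner }m.\tag{12}$$

Next we show that the small weights sit at the floor and barely interact.

**Lemma 5** *We have $\tau\le\omega b$. The terms $N_m(\hat f)$ for which $m$ has at least two nonzero entries in $Z$ sum to at most $\xi:=\omega b^{1+a/2}$.*

**Proof:** Assume $Z$ is nonempty. Take $h=\hat f-P_S\hat f$. Then $\|h\|_H\lesssim\tau$ and $\langle\hat f-f,h\rangle=\|h\|^2$. The outer terms of $\langle\hat f,h\rangle_\beta$ equal those of $N$, so their sum is $\gtrsim\tau$. By (5), (7) and (12),
$$\tfrac12\|h\|^2-\lambda\|h\|\log n+c\lambda\tau\le\omega\lambda b^{1-a}\tau^a.$$
The first two terms sum to at least $-\lambda^2\log^2n$. This is $o(\lambda\tau)$ by (2) and Lemma 4. Hence $\tau\le\omega b$.

Let $V$ be the space of $L^2$ functions of the form $\sum_{j\in Z}u_j(x_S,x_j)$, and let $P_V$ be the $L^2(p)$ projection onto it. We claim that the components $u_j$ of $P_Vg$ can be chosen with $\|u_j\|_H\lesssim\|g\|_H$.

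Let $\Pi$ be the Lebesgue projection onto additive functions of $x_Z$. For fixed $x_S$, the operator $\Pi p$ on these functions is at least $\min p$, and it depends smoothly on $x_S$. Thus $P_Vg=(\Pi p)^{-1}\Pi(pg)$ has all mixed derivatives in $x_S$, up to order $s$ in each variable, bounded in $L^2$ by $C\|g\|_H$. So do its ANOVA components $u_j$. These satisfy the backfitting equations
$$u_j=P_{S\cup j}\,g-\sum_{i\ne j}P_{S\cup j}\,u_i.$$
In the last sum, $x_j$ enters only through a smooth conditional density. This supplies the derivatives in $x_j$ and proves the claim.

Now take $h=\hat f-P_V\hat f$. Again $\langle\hat f-f,h\rangle=\|h\|^2$. By the claim and (3),
$$\|h\|_H\lesssim\sum_{i\ne j\in Z}\|\Delta_i\Delta_j\hat f\|_H\lesssim\tau^{3/2}.$$
If $m$ has at least two entries $-1$ in $Z$, then $N_m(\hat f,h)=N_m(\hat f)$. All other terms are $O(\|h\|_H)$ by Lemma 1(b). So (5) and (7) bound the sum of the former terms by
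$$C\tau^{3/2}+\omega b^{1-a}\tau^{3a/2}\le\omega b^{1+a/2}.$$
Each remaining term in the statement has $m_j=1$ and $m_i\ne0$ for distinct $i,j\in Z$. It is $\lesssim\beta_j(E_i+E_i^+)\lesssim\tau^2$. ∎

The relevant weights are governed by the function
$$\Phi(\beta_S)=\sum_{m:\ m_j=0\text{ for }j\notin S}\beta^mQ_m(f).$$
Its Hessian in $\log\beta_S$ is $\sum_m(m\cdot v)^2\beta^mQ_m(f)\ge0$. This is the usual convexity of geometric programming (Duffin et al., 1967), and it parallels the result of Darges and Weidensager (2026).

The Hessian is positive definite. Let $q_e$ be the definite form in (K1). Then $Q_m(f)>0$ for $m_S=(e,\dots,e)$, and also when any one of these entries is changed to $-1$. These vectors span $\mathbb R^S$.

By (3), $\Phi\to\infty$ when a weight tends to zero. The constraint $\|\beta_S\|_1\le D$ is convex in $\log\beta_S$. So $\Phi$ has a unique constrained stationary point $\beta^*(D)$. It is the minimizer, it is strictly positive, and it is continuous in $D$.

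**Lemma 6** *For large $n$, the function $u\mapsto J(e^u)/\lambda+\mu\sum_ie^{u_i}$ has a positive definite Hessian at $u=\log\beta$.*

**Proof:** The Hessian in direction $v$ is the minimum over $h\in H$ of the joint second variation
$$\mathcal H=\frac2\lambda\|h\|_n^2+\sum_m\Big[2N_m(h)+4(m\cdot v)N_m(\hat f,h)+(m\cdot v)^2N_m(\hat f)\Big]+\mu\sum_i\beta_iv_i^2.$$
Put $g_m=h+(m\cdot v)\hat f$ for outer $m$, and $g_m=h$ for inner $m$. Let $F=\lambda^{-1}\|h\|_n^2+\sum_mN_m(g_m)$. Completing squares gives
$$\mathcal H=2F+4\sum_{\rm inner}(m\cdot v)N_m(\hat f,h)+\mathcal R,\qquad \mathcal R=\sum_m\pm(m\cdot v)^2N_m(\hat f)+\mu\sum_i\beta_iv_i^2,$$
with sign $+$ for inner $m$ and $-$ for outer $m$.

*The term $\mathcal R$.* For $j\in Z$, substitute $\mu\beta_j=-\sum_mm_jN_m(\hat f)$ from Lemma 1(a). The coefficient of $N_m(\hat f)$ becomes $\pm(m\cdot v)^2-\sum_{j\in Z}m_jv_j^2$. There are three cases.

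- The terms with $m_Z=0$ converge to the Hessian of $\Phi$, so they contribute at least $c|v_S|^2$.
- If $m_Z$ has a single nonzero entry $m_j$, the $v_j^2$ terms cancel. The contribution is $O(\tau|v_S||v|)$.
- The other terms contribute $O(\xi|v|^2)$ by Lemma 5.

Since $\tau|v_S||v|\le\tau^{1/2}|v_S|^2+\tau^{3/2}|v|^2$ and $\tau^{3/2}\le\xi$,
$$\mathcal R\ge c|v_S|^2-C\xi|v|^2.\tag{13}$$

*The cross terms.* We have $\|h\|_H^2\lesssim\sum_{m\in\{-1,0\}^d}Q_m(h)$. The inner terms of this sum are $\lesssim F$. Each outer term is $\lesssim\tau N_m(h)\lesssim\tau F+\tau^2|v|^2$. Together with Lemma 2, this gives
$$\|h\|_H^2+\lambda^{-1}\|h\|^2\lesssim F+\tau^2|v|^2.\tag{14}$$
If $m_Z=0$, we use (12) and $|m\cdot v|\lesssim|v_S|$. If $m$ is inner and $m_Z\ne0$, we use $|N_m(\hat f,h)|\lesssim\tau\|h\|_H$. By (14), the cross terms are bounded in absolute value by
$$o(1)(F+|v_S|^2)+C\xi|v|^2.\tag{15}$$

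*Curvature from the noise.* Fix $j\in Z$ and let $g=h-v_j\hat f$. If $m_j=-1$, then $g=g_m-(m\cdot v+v_j)\hat f$. Either $m_j$ is the only nonzero entry of $m_Z$, so that $|m\cdot v+v_j|\lesssim|v_S|$, or $N_m(\hat f)\le\xi$. Hence
$$E_j(g)\lesssim F+|v_S|^2+\xi|v|^2.$$
Apply $\Lambda_j$ to $v_j\hat f=h-g$. By (8), (9), (14) and $\beta_j\le\omega b$,
$$bv_j^2\le\omega\big(\lambda^{-1}\|h\|^2+E_j(g)\big)\le\omega\big(F+|v_S|^2+\xi|v|^2\big).$$
Sum over $j\in Z$ and use $\omega\xi=o(b)$. This gives $b|v|^2\le\omega(F+|v_S|^2)$, and therefore $\xi|v|^2=o(F+|v_S|^2)$. With (13) and (15), we conclude that $\mathcal H\gtrsim F+|v_S|^2\ge b|v|^2/\omega$, uniformly in $h$. ∎

**Theorem 1** *Let $\gamma_\ell<\gamma<\gamma_*$. With probability tending to one, for every $D\in[D_0,D_1]$, the objective $J$ has exactly one stationary point $\hat\beta(D)$ in $\Theta_D$. It is the global minimizer and lies on the path $\Gamma$. Uniformly in $D$, in probability,*
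$$\hat\beta_S(D)-\beta^*(D)\to0,\qquad\hat\beta_j(D)=b\,n^{o(1)}\ \ (j\notin S),\qquad\|\hat f-f\|^2=o(\lambda).$$

**Proof:** On the events of Lemmas 2 and 3, for large $n$, every stationary point is strictly positive and has the Hessian property of Lemma 6. Otherwise a convergent subsequence of counterexamples would contradict Lemma 4 or Lemma 6.

The same argument makes the estimates of Lemmas 4 and 5 uniform. Along a subsequence on which $\mu$ also converges, the identities of Lemma 1(a) for $j\in S$ converge to the stationarity equations of $\Phi$. This identifies the limit of $\beta_S$.

Fix a sample, a budget and a stationary point with multiplier $\mu$. On a small ball around its logarithm, the Lagrangian is strictly convex for every multiplier near $\mu$. Nearby stationary points have nearby multipliers, since $\mu=-\partial_jJ/\lambda$. Each of them is therefore the unique minimizer of $J$ on the feasible part of that ball. So stationary points are isolated strict local minima. By compactness there are finitely many.

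Consider projected gradient descent with step smaller than the inverse Lipschitz constant of $\nabla J$. The iteration map is continuous and decreases $J$ by a multiple of the squared step length. Its steps tend to zero and its limit points are stationary, so every orbit converges to one stationary point. The basin of an isolated strict local minimum is open. These disjoint basins cover the connected set $\Theta_D$, so there is only one. The global minimizer is stationary, and $\Gamma$ meets every budget. ∎

**Corollary 1** *Fix $\gamma\in(\gamma_d,\gamma_*)$. For every nonconstant $f\in H$ and every smooth positive $p$, the following hold with probability tending to one. Over $[D_0,D_1]$, the path is the continuous curve of global optima. Projected gradient descent with a small step converges to the optimum from every starting point. The set $\{j:\hat\beta_j>1/\log n\}$ equals $S$.*

**Proof:** We have $\gamma_\ell\le\gamma_d$, so Theorem 1 and its proof apply. The map $\hat\beta$ has a compact graph and is therefore continuous. ∎

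### 2.3 Proof for sharpness

Below the threshold, self-penalization creates a surface that the path cannot cross.

**Theorem 2** *Let $p=1$ and $\ell\ge2$, and suppose $P_{\{i\}}f\ne0$ for some $i$. Let $0<\gamma<\gamma_\ell$. There is $c>0$ such that, with probability tending to one, every $(D,\beta)\in\Gamma$ with $D\ge D_0$ satisfies*
$$\|\hat f-f\|^2\ge c,\qquad J(\beta)\ge\min_{\Theta_D}J+c.$$
*The same holds for the population objective, for every sufficiently small $\lambda$.*

**Proof:** Let $\phi=P_{\{i\}}f$. At any stationary point, Lemma 1(c) and (6) give
$$\|\phi\|^2=\langle\hat f,\phi\rangle+\langle y-\hat f,\phi\rangle_n-R(\phi)\lesssim\sqrt M+\zeta.$$
Hence $M\gtrsim1$.

Let $A$ attain the maximum in the definition of $\ell$. Every nonzero ANOVA component of $f-P_Af$ involves at least $\ell$ variables outside $A$. Put $\tau=\lambda^{2/(\ell-1)+\delta}$ for a small $\delta>0$. Suppose that a stationary point has $\max_{k\notin A}\beta_k=\beta_j=\tau$, and take $h=\Delta_j\hat f$.

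Let $U=\sum_{m_j=1}N_m(I_j\hat f)$. The corresponding sum for $h$ is $O(\tau^2E_j)$, because $q_1\lesssim q_{-1}$ on mean-zero functions. Since $E_j^+\le E_j$, the triangle inequality gives $\sqrt U\le(1+C\tau)\sqrt{E_j}$.

To bound $\langle I_j\hat f,h\rangle_\beta$, expand in an orthonormal basis of the RKHS of the other variables. Apply (K3) to the terms with $m_j=0$, and Cauchy–Schwarz to those with $m_j=1$. The result is $|\langle I_j\hat f,h\rangle_\beta|\le(\rho+C\tau)\sqrt{UE_j}$. Since $\|h\|_\beta^2\ge E_j$,
$$\langle\hat f,h\rangle_\beta\ge(1-\rho-C\tau)E_j.$$

Next, $\langle\hat f,h\rangle=\|h\|^2$. By the choice of $A$ and (3), $|\langle f,h\rangle|\lesssim(\tau^\ell E_j)^{1/2}$. By Lemma 1(a), $E_j\asymp\tau M\gtrsim\tau$, and so $(1+N)\|h\|_H^2\lesssim E_j^2$. Insert these estimates into (5), use either (6) or (7), and divide by $\lambda E_j$:
$$1\lesssim\big(\tau^{\ell-1}/\lambda^2\big)^{1/2}+\min\big\{\zeta/\lambda,\ \omega(b/\tau)^{1-a}\big\}.$$
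The first term tends to zero. If $\gamma<1/2$, so does $\zeta/\lambda$. Otherwise $\gamma<\gamma_\ell$ means that $b^{\ell-1}/\lambda^2\to0$ polynomially, so $b/\tau\to0$ polynomially for small $\delta$. In both cases we have a contradiction.

The path is connected and starts at $0$. Hence $\max_{k\notin A}\beta_k<\tau$ along all of it. Fix a nonzero ANOVA component of $f-P_Af$. By (3), the matching component of $\hat f$ has squared norm $\lesssim\tau^\ell/\lambda\to0$. So $\|\hat f-f\|^2$ is bounded below.

Lemma 2 now bounds $J-\sigma^2$ below on the path. Taking $g=f$ and equal weights in (1) gives $\min J\le\sigma^2+o(1)$. For the population objective, $R=0$ and the same proof applies. ∎

For example, take the Laplace kernel, uniform inputs and $f(x)=x_1+\prod_{j=2}^5\cos\pi x_j$, which has leap 4. The path misses the product when $\gamma<6/11$. It is globally optimal when $6/11<\gamma<2/3$, although the population path at the same ridge is still trapped.

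## 3 The Gaussian Kernel

The ARD-Gaussian kernel $\exp(-\sum_j\beta_j(x_j-x_j')^2)$ is outside the class of Sec. 2. Its population objective can be stationary at $\beta=0$ for every $\lambda$, even for an additive target (Ruan et al., 2021, Proposition 3). Noise removes these traps too. The conclusion is weaker than Theorem 1: we obtain asymptotic optimality, but not uniqueness or feature selection.

**Theorem 3** *Let $f$ be bounded and measurable, and let $p$ be bounded above and away from zero. Suppose $\lambda\ge e^{-\log^2n}$ and $\lambda n^C\to0$ for every $C$. For the ARD-Gaussian kernel, uniformly over $D\in[D_0,D_1]$ and over all stationary points,*
$$J(\beta)-\min_{\Theta_D}J\to0\quad\text{and}\quad\|\hat f-f\|\to0\quad\text{in probability.}$$

**Proof:** Let $L=\lceil\log^2n\rceil$. The Legendre basis of the polynomials of degree at most $3L$ has polylogarithmic size and polylogarithmic sup norms. By Chebyshev's inequality, $\|q\|_n\asymp\|q\|$ for all these polynomials, with probability tending to one. We work on this event, and also assume $\|y\|_n\lesssim1$.

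*Stationarity.* Put $w=e^{-\sum_j\beta_jx_j^2}$ and $c_\nu=(2\beta)^\nu/\nu!$ for $\nu\in\mathbb N^d$, so that $K_\beta(x,x')=w(x)w(x')\sum_\nu c_\nu x^\nu x'^\nu$. Let $r=y-\hat f$ and $r_\nu=\langle r,wx^\nu\rangle_n=O(1)$. Then
$$\hat f=\frac w\lambda\sum_\nu c_\nu r_\nu x^\nu,\qquad\frac1\lambda\sum_\nu c_\nu r_\nu^2=\lambda N\lesssim1,\qquad\sum_{|\nu|>L}|\nu|c_\nu\lesssim e^{-10L}.\tag{16}$$
Differentiating (1) gives $\partial_jJ=2\langle r,x_j^2\hat f\rangle_n-2G_j$, where $G_j=\lambda^{-1}\sum_\nu c_\nu r_{\nu+e_j}^2$. The first term is $O(1)$. By (16),
$$2\beta_jG_j=\lambda^{-1}\sum_\nu\nu_jc_\nu r_\nu^2\lesssim L.$$
At a stationary point, $\lambda\mu D=-\sum_j\beta_j\partial_jJ\lesssim L$. Hence $G_j\lesssim L$ for every $j$, and
$$c_\nu r_{\nu+e_j}^2\lesssim L\lambda,\qquad\frac1\lambda\sum_{\nu_j\ge1}c_\nu r_\nu^2\lesssim\beta_jL.\tag{17}$$

*A tiny weight leaves a direction unfitted.* Put $\kappa=6d+6$ and $C_k=(100\kappa)^k$. We show that, with probability tending to one, every stationary point has all weights above $n^{-C_d}$.

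If not, one of the $d$ intervals $(n^{-C_{k+1}},n^{-C_k}]$, $0\le k<d$, contains no weight. Put $\delta=n^{-C_{k+1}}$ and $Z=\{j:\beta_j\le\delta\}$. This set is nonempty, and we fix $j\in Z$. Let $t\ge1$ be least with $c_{te_j}\le\lambda\delta^{-1/2}$. Then $c_{(t-1)e_j}>\lambda\delta^{-1/2}$ and $t\le1+\log n$.

Let $\mathcal P$ be the polynomials of total degree at most $L$ and of degree below $t$ in $x_j$. By Cauchy–Schwarz and (17),
$$\lambda^{-1}\sum_{\nu_j\ge t}c_\nu|r_\nu|\lesssim(\delta^{-1/2}\cdot\delta L)^{1/2}.$$
So $\hat f$ is uniformly within $O(\delta^{1/5})$ of $w\mathcal P$.

Let $\pi_t$ be the orthonormal Legendre polynomial of degree $t$ on $[0,1]$. The absolute values of its coefficients sum to at most $6^t\sqrt{2t+1}\lesssim n^2$. If some index $i$ is outside $Z$, let $\mathcal T$ be the span of $\pi_t(x_j)x_i^u$ for $0\le u<\kappa$. Otherwise let $\mathcal T$ be the span of $\pi_t(x_j)$.

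By (16) and (17), every monomial occurring in $\mathcal T$ has $r_\nu^2\lesssim L\delta^{1/2}n^{\kappa C_k}=L\delta^{0.49}$. Since $n^2\le\delta^{-1/600}$,
$$|\langle r,wh\rangle_n|\lesssim\delta^{1/5}\|h\|\quad\text{for all }h\in\mathcal T.\tag{18}$$

*Rounding the weights.* Outside $Z$, round each weight up to a power of $1+\delta$. In $Z$, first raise it to at least $e^{-10L}$, then round up to a power of $1+1/L$. Denote the resulting quantities by tildes. We have $\tilde w/w=1+O(\delta)$. For given $k$ and $Z$, there are at most $\delta^{-(d-|Z|)}(\log n)^{O(1)}$ choices of $(\tilde\beta,i,j,t)$.

Define $Xv=\tilde w\sum_\nu v_\nu(\tilde c_\nu/\lambda)^{1/2}x^\nu$, as a map from square-summable sequences to functions on the sample. Let $U=(1+XX^*)^{-1}$. By (16), in the empirical norm,
$$(1+XX^*)(rw/\tilde w)=y+Xv+O(\delta),\qquad v_\nu=\frac{(\tilde c_\nu-c_\nu)r_\nu}{(\lambda\tilde c_\nu)^{1/2}}.$$

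In $|v|^2$, the terms with $|\nu|>L$ or involving a weight raised to $e^{-10L}$ contribute $O(e^{-9L})$. All other terms have $\tilde c_\nu\lesssim c_\nu$. Those involving $Z$ contribute $O(\delta L)$ by (17). The rest have $\tilde c_\nu/c_\nu=1+O(\delta L)$ and contribute $O(\delta^2L^2)$. Since $\|U\|\le1$ and $\|UX\|\le1$, we obtain $\|r-Uy\|_n\lesssim\sqrt{\delta L}$.

*The noise excludes this event.* Let $\Pi$ be the empirical projection onto $\tilde w\mathcal P$. The preceding estimates give $\hat f=\Pi(1-U)y+O(\delta^{1/5})$ on the sample. So (18) becomes
$$|\langle y,\Psi h\rangle_n|\lesssim\delta^{1/5}\|h\|\quad\text{for all }h\in\mathcal T,\qquad\Psi h=\tilde wh-(1-U)\Pi(\tilde wh).\tag{19}$$
The map $\Psi$ depends only on the inputs and the discrete choices.

The space $\mathcal T$ is Lebesgue-orthogonal to $\mathcal P$. By norm equivalence, the empirical distance from $\tilde wh$ to $\tilde w\mathcal P$ is $\gtrsim\|h\|\asymp\|\tilde wh\|_n$. Since $\|1-U\|\le1$,
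$$\|\Psi h\|_n\ge\|\tilde wh\|_n-\|\Pi(\tilde wh)\|_n\gtrsim\|h\|.$$
Given the inputs, (19) therefore confines a Gaussian vector of dimension $\dim\mathcal T$ and covariance $\sigma^2I$ to a ball of radius $O(\sqrt n\,\delta^{1/5})$. This has probability $O(\delta^{\dim\mathcal T/6})$.

If $Z$ contains every index, there are only polylogarithmically many choices. Otherwise $\dim\mathcal T=6d+6$. In both cases the union bound tends to zero, which proves the lower bound on the weights.

*Optimality.* Fix $\eta>0$ and a polynomial $q_0$ with $\|f-q_0\|\le\eta$. Multiply $q_0$ by a Taylor polynomial of $1/w$. This gives a polynomial $q$, of bounded degree and with bounded coefficients, such that $\|wq-q_0\|_\infty\le\eta$. All weights exceed $n^{-C_d}$, so $\|wq\|_\beta^2\le n^{O(1)}=o(1/\lambda)$. As $\eta$ is arbitrary, $J\le\sigma^2+o(1)$ at every stationary point.

Conversely, take any $\beta\in\Theta_{D_1}$. By (16) and the Taylor expansion of $w$, the fit $\hat f$ is uniformly within $o(1)$ of a polynomial $\hat q$ of degree at most $3L$. The projection of the noise onto the span of $f$ and these polynomials has empirical norm $o(1)$ in probability. Hence
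$$J(\beta)\ge\sigma^2+\tfrac12\|f-\hat q\|_n^2-o(1).$$
This proves the first claim, and shows that $\|f-\hat q\|_n\to0$ at stationary points. Then $\|\hat q-q_0\|\lesssim\|\hat q-q_0\|_n\le\eta+o(1)$, which proves the second. ∎

## 4 Conclusion

For Laplace and Sobolev ANOVA kernels, the feature selection path is globally optimal throughout an explicit range of ridge parameters. The range is nonempty for every target, whatever its interactions, and its threshold is sharp for leap at least two. It is the range in which fitting noise keeps every feature active enough to reveal its interactions. A similar effect removes the poor stationary points of the Gaussian kernel.

The results are asymptotic in fixed dimension, concern the penalized objective without intercept, and establish optimality only for budgets bounded away from zero. Growing dimension, the critical exponent $\gamma=\gamma_\ell$ and exact uniqueness for the Gaussian kernel remain open.
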